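# A Sharp Threshold for Stopping Least Squares Solvers without the Transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large least squares problems are often solved with forward products $s\mapsto As$ alone, and stopped when a sketched gradient is small. However, a small gradient does not bound the error unless the smallest singular value is known. We determine how many forward products are needed to certify the error itself, at a prescribed risk and with no spectral information. For a matrix with singular values $\sigma_1,\dots,\sigma_n$, the answer is
$$p_*=n-\frac{\big(\sum_j\sigma_j^{-2}\big)^2}{\sum_j\sigma_j^{-4}},$$
up to explicit finite-size terms. The transition is all or nothing. Above $p_*$, an explicit rule that is valid for every matrix stops with high probability once the error is below the tolerance by any fixed factor. Below $p_*$, every valid rule, adaptive or not, almost never stops on some problem with nearly the same singular values and arbitrarily small error. No constant depends on the dimension or the condition number.

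**Key words.** random sketching, least squares, stopping criterion, transpose-free methods, matrix-vector complexity

**AMS subject classifications.** 65F20, 65F10, 60B20, 68Q17

## 1. Introduction

Data assimilation, inverse problems and nonlinear regression call a least squares solver many times, and every call ends with a decision that the current iterate is accurate enough. In the largest of these problems, the matrix $A\in\mathbb R^{m\times n}$ can be applied to a vector, while $A^\top$ is expensive or unavailable. Solvers based on right sketches $AS$ suit this setting. Pritchard and Patel [18] equipped such solvers with an uncertainty set for the gradient norm and a stopping condition with user-specified risks.

The calling algorithm, however, usually needs a small error $\Delta=\|A(x-x_\star)\|^2$. The gradient controls $\Delta$ only through the smallest singular value, which is rarely known. The largest experiment in [18] shows the difficulty: the gradient estimate stalls, and whether the problem is solved becomes a matter of judgment. With $n$ forward products one can read all of $A$ and settle the question. How many are really needed?

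In this work, we answer this question spectrum by spectrum. Suppose that $H=A^\top A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and that $p$ products are allowed. Put
$$\tau=\sum_j\frac{\lambda_1}{\lambda_j},\qquad \nu=\sum_j\Big(\frac{\lambda_1}{\lambda_j}-\frac\tau n\Big)^2,\qquad N=\frac{p}{n-p}\cdot\frac{\tau^2}{n}.\tag{1.1}$$
Then $N=\nu$ exactly when $p=p_*$. Fix a tolerance $\upsilon$, a risk $\xi$ and a margin $\gamma$, and let $L=\log(n/\xi)$. With constants that depend only on $\gamma$, we prove the following.

1. Algorithm 3.1 stops with probability at most $\xi$ whenever $\Delta\ge\upsilon$, for every matrix of every rank (Theorem 4.6).
2. If $N\ge(1+\gamma)\nu+CL^3$, it stops with probability at least $1-\xi$ whenever $\Delta\le(1-\gamma)\upsilon$ (Theorem 4.6).
3. If $N\le(1-\gamma)\nu-CL$, every rule with the first property stops with probability at most $C\xi^c$ on some problem whose eigenvalues are within a factor $1\pm\gamma$ of the $\lambda_j$ and whose error is arbitrarily small (Theorem 5.5).

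Thus, when $\xi\to0$ and $\nu/L^3\to\infty$, both the required number of products and its distance from $n$ are determined to leading order.

Earlier error certificates need more access or more knowledge. Gauss–Radau bounds [10] require a lower bound on $\lambda_1$. Probabilistic Lanczos bounds [9] supply one, but use $A^\top$. Moment methods [13] estimate a related quantity from few samples when the conditioning is known. For forward products, Dereziński, Epperly and Meyer [7] showed that solving a system costs at least $n/2$ products even when it is perfectly conditioned; see also [5]. Halikias, Hochstenbach and Townsend [12] showed that a fixed, incomplete set of products need not determine the least squares solution. Liu and Qu [16] studied the cost of certifying low-rank approximations. We know of no earlier determination of the forward cost of certifying a least squares error, even up to constants.

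The value $p_*$ has a meaning in random matrix theory. It is where a zero eigenvalue added to $H$ begins to produce an outlier in a random compression, as in the transitions of [1, 3]. The related range of negative regularization for sketched inverses is studied in [15]. Our results differ from these in two ways. First, a stopping condition must be valid at finite $n$ without knowledge of the rest of the spectrum. Second, the absence of an outlier does not show that every test fails. Such a conclusion is known for white covariance [17], while for general covariance Dobriban [8] analyzed tests based on linear spectral statistics. We prove it for all tests and arbitrary spectra, using a flow that moves one eigenvalue while leaving the sketch unchanged.

Section 2 fixes notation, and Section 3 states the problem and the algorithm. Section 4 proves validity and power, and Section 5 proves the lower bound. Section 6 gives examples, and Section 7 concludes.

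## 2. Notation

| Symbol | Description |
|---|---|
| $r,\ g,\ H$ | The residual $Ax-b$, the gradient $A^\top r$, and $A^\top A$. |
| $\Delta$ | The error $\lVert A(x-x_\star)\rVert^2=g^\top H^\dagger g$. |
| $p,\ d,\ \pi$ | The number of products, $1\le p<n$; $d=n-p$; $\pi=p/n$. |
| $\tau,\ \nu,\ N$ | The quantities (1.1) for the positive definite matrix under discussion. |
| $\upsilon,\ \xi,\ \gamma,\ L$ | Tolerance $\upsilon>0$; risk and margin $\xi,\gamma\in(0,1/2]$; $L=\log(n/\xi)$. |
| $W$ | A compression $V^\top MV$, with $V$ a uniformly random orthonormal $n\times p$ frame. |
| $\mu_1\le\dots\le\mu_p$ | The eigenvalues of $W$. |
| $\eta,\ \chi^2$ | A standard Gaussian vector and an independent chi-squared variable with $d$ degrees of freedom. |
| $c,\ C$ | Positive constants that depend only on $\gamma$ and may change between uses. |

We write $M-z$ for $M-zI$, $a_\pm=\max(\pm a,0)$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. We use the inequalities of Laurent and Massart [14, Lemma 1]: for $F\succeq0$ and $t>0$, each of
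$$\eta^\top F\eta\ge\operatorname{tr}F-2\|F\|_F\sqrt t,\qquad \eta^\top F\eta\le\operatorname{tr}F+2\|F\|_F\sqrt t+2\|F\|t\tag{2.1}$$
fails with probability at most $e^{-t}$.

## 3. Problem Formulation & Algorithm

We are given a candidate $x$, produced by any solver, for the problem $\min_x\|Ax-b\|^2$ with minimizer $x_\star$. A weighted norm $\|\cdot\|_B$ is handled by replacing $(A,b)$ with $(B^{1/2}A,B^{1/2}b)$.

**Definition 3.1.** A *rule with $p$ products* receives $x$, $b$ and $r$. It chooses $s_1,\dots,s_p$, possibly randomly and adaptively, observes $As_1,\dots,As_p$, and returns "stop" or "continue". It is *$\xi$-valid* if it stops with probability at most $\xi$ on every input with $\Delta\ge\upsilon$.

Arithmetic is exact, and a rule may use unlimited time and memory.

**Algorithm 3.1 (Stopping condition for the least squares error).**

1. Draw a uniformly random orthonormal frame $V\in\mathbb R^{n\times p}$, independently of $x$.
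2. Compute $\tilde A=AV$ and $\tilde g=\tilde A^\top r$.
3. Compute the eigenvalues $\mu_1\le\dots\le\mu_p$ of $W=\tilde A^\top\tilde A-\tilde g\tilde g^\top/\upsilon$.
4. If $\mu_1\le0$, set $\mathsf P(W)=1$. Otherwise set
$$\mathsf P(W)=\mathbb P_{\eta,\chi}\Big(\chi^2\ge\sum_{i=2}^p\frac{\mu_1}{\mu_i-\mu_1}\,\eta_i^2\Big),$$
where a zero denominator makes the sum infinite.
5. Stop if $\mathsf P(W)<\xi$.

Three features of the algorithm deserve comment.

1. The matrix $W$ is a compression of $M=H-gg^\top/\upsilon$. If $M$ is positive definite, then $\Delta<\upsilon$. The algorithm tests this positivity.
2. A hidden nonpositive eigenvalue of $M$ pulls $\mu_1$ away from the other $\mu_i$. The number $\mathsf P(W)$ is small when $\mu_1$ is too close to them for that to have happened.
3. Only the sketched gradient and the $p\times p$ Gram matrix are used. Both can be accumulated while the rows of $\tilde A$ are streamed.

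## 4. Validity and Power of the Stopping Condition

We first show that $\mathsf P(W)$ is a valid p-value, which controls stopping too early. We then bound $\mu_1$ from below, and use that bound to control stopping too late.

### 4.1. Stopping Too Early

Work in an eigenbasis of a symmetric matrix $M=\operatorname{diag}(\ell,\Lambda)$, where $\ell$ is the smallest eigenvalue. Write $V=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times p$ standard Gaussian matrix with first row $w^\top$ and remaining rows $G$. Let $W'$ be the compression of $\Lambda$ to $\mathcal V'=\operatorname{range}(G)$, with eigenvalues $\mu_i'$. Let $\beta=G(G^\top G)^{-1}w$.

**Lemma 4.1.** *We have $\operatorname{range}(V)=\{(\beta^\top y,y):y\in\mathcal V'\}$ and $\mu_1\le\mu_1'\le\mu_2\le\dots\le\mu_p\le\mu_p'$. Given $\mathcal V'$, the vector $\beta$ is distributed as $\eta/\chi$, with $\eta$ standard Gaussian in $\mathcal V'$.*

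*Proof.* The first claim follows from $G^\top\beta=w$. The second is Cauchy interlacing, because $\operatorname{range}(V)$ is a hyperplane in $\mathbb R\oplus\mathcal V'$. Given $\mathcal V'$, the law of $\beta$ is invariant under rotations of $\mathcal V'$. The Wishart matrix $G^\top G$ is independent of $\mathcal V'$, and $\|w\|^2/w^\top(G^\top G)^{-1}w$ is chi-squared with $n-p$ degrees of freedom, independently of $w$. Hence $\|\beta\|^2$ has the law of $\|\eta\|^2/\chi^2$. ∎

**Lemma 4.2.** *If $M$ is symmetric and not positive definite, then $\mathbb P(\mathsf P(W)<\xi)\le\xi$.*

*Proof.* Here $\ell\le0$. Condition on $\mathcal V'$. If $\mu_1'\le0$, then $\mathsf P(W)=1$. Otherwise, for $0<z<\mu_1'$, Lemma 4.1 shows that $\mu_1>z$ exactly when $(z-\ell)\beta^\top(W'-z)^{-1}\beta<1$. Therefore
$$\mathbb P(\mu_1>z\mid\mathcal V')\le\Pi(z):=\mathbb P_{\eta,\chi}\Big(\chi^2\ge\sum_{i=1}^p\frac{z}{\mu_i'-z}\eta_i^2\Big).$$
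The function $\Pi$ decreases continuously from $1$ to $0$. Choose $\bar z$ with $\Pi(\bar z)=\xi$. With probability at least $1-\xi$ we have $\mu_1\le\bar z$. In that case either $\mu_1\le0$, or $\mu_{i+1}\ge\mu_i'$ gives $\mathsf P(W)\ge\Pi(\mu_1)\ge\xi$. ∎

### 4.2. The Smallest Eigenvalue of the Sketch

For $\theta<\lambda_{\min}(M)$, define
$$s(\theta)=\operatorname{tr}(M-\theta)^{-1},\qquad \mathsf z(\theta)=\theta+d/s(\theta).$$
The next lemma follows from Gordon's comparison theorem. Its proof is in Appendix A.

**Lemma 4.3.** *Let $t>0$ and $\epsilon_t=1+2t+4\sqrt{\pi dt}$. With probability at least $1-e^{-t}$, we have $\mu_1>\mathsf z(\theta)-\epsilon_t/s(\theta)$.*

**Lemma 4.4.** *Suppose that $\lambda_{\min}(M)=1$. Then $\mathsf z$ is concave, $\mathsf z'(0)=\pi(1-\nu/N)$, and for all $\theta<1$,*
$$\mathsf z(\theta)\ge\frac d\tau+\pi\theta\Big(1-\frac{\nu}{N(1-\theta)^4}\Big).\tag{4.1}$$
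*Moreover,*
$$\frac{\epsilon_t}{\tau}=\pi\Big(\frac{1+2t}{\pi\tau}+4\sqrt{\frac tN}\Big),\qquad \pi\tau\ge\tfrac12\min(N,\sqrt N).\tag{4.2}$$

*Proof.* Let $c_j(\theta)=(\lambda_j-\theta)^{-1}$. Concavity follows from $(\sum c_j^2)^2\le\sum c_j\sum c_j^3$. Differentiation gives
$$\mathsf z'=\pi-(1-\pi)v,\qquad v(\theta)=s(\theta)^{-2}\sum_{i<j}\big(c_i(\theta)-c_j(\theta)\big)^2,$$
and $(1-\pi)v(0)=\pi\nu/N$. Also,
$$c_i(\theta)-c_j(\theta)=\frac{c_i(0)-c_j(0)}{(1-\theta/\lambda_i)(1-\theta/\lambda_j)}.$$
Since $s$ is increasing, $v(\theta)\le(1-\theta)^{-4}v(0)$ for $\theta\ge0$, and the reverse holds for $\theta\le0$. Integration gives (4.1).

The identity in (4.2) follows from $N=\pi\tau^2/d$. If $p\ge n/2$, then $\tau^2\ge N$ gives $\pi\tau\ge\sqrt N/2$. Otherwise $\tau\le n\le2d$ gives $\pi\tau\ge N/2$. ∎

### 4.3. Stopping Too Late

We must show that enough eigenvalues of $W$ lie near $\mu_1$. We remove one random direction at a time and follow a barrier, in the manner of Batson, Spielman and Srivastava [2] and Srivastava and Vershynin [19].

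**Lemma 4.5.** *There is $C_0=C_0(\gamma)$ such that, if $M\succ0$ and $N\ge(1+\gamma)\nu+C_0L^3$, then $\mathbb P(\mathsf P(W)<\xi)\ge1-\xi$.*

*Proof.* Scale $M$ so that $\lambda_{\min}(M)=1$. Let $W_0=M$. Obtain $W_{k+1}$ by compressing $W_k$ to the orthogonal complement of a fresh standard Gaussian vector in its domain. The spectrum of $W_d$ has the same law as that of $W$. Put
$$t=10L,\qquad c_0=\gamma^2/150,\qquad h_k=c_0(1-k/n),\qquad h=h_d=c_0\pi.$$
Throughout, $C_0$ is sufficiently large.

*The edge.* Apply Lemmas 4.3 and 4.4 with $\theta=\gamma/16$ and with $k$ in place of $d$. This only increases $\pi$ and $N$. Since $(1-\theta)^{-4}\le1+\gamma/2$, the last term of (4.1) is at least $\gamma^2(1-k/n)/48$. By (4.2), the deviation term is an arbitrarily small multiple of $1-k/n$. Thus, with probability at least $1-ne^{-t}$,
$$\lambda_{\min}(W_k)\ge k/\tau+3h_k\qquad(0\le k\le d).\tag{4.3}$$

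*One step of the barrier.* Define $z_k<\lambda_{\min}(W_k)$ by $\operatorname{tr}(W_k-z_k)^{-1}=\tau$, so that $z_0=0$. Call step $k$ active if $\lambda_{\min}(W_k)-z_k\ge h_k$. This is known before the next Gaussian vector $\eta$ is drawn. At an active step, set
$$R=(W_k-z_k)^{-1},\quad P_1=\frac R\tau,\quad P_2=\frac{R^2}{\operatorname{tr}R^2},\quad U_i=\eta^\top P_i\eta,\quad \alpha_k=\frac1{\tau h_k}.$$
Both $P_i$ have trace one, and each of $\|P_1\|$, $\|P_1\|_F^2$ and $\|P_1\|_F\|P_2\|_F$ is at most $\alpha_k$. By (4.2), $t\alpha_k$ is as small as we wish.

The resolvent of $W_{k+1}$ at $z_k$ is $R_+=R-R\eta\eta^\top R/(\eta^\top R\eta)$. With $e=\eta^\top R^2\eta/\eta^\top R\eta$, we have
$$\operatorname{tr}R_+=\tau-e,\qquad \operatorname{tr}R_+^2\ge\operatorname{tr}R^2-2\|R\|e.$$
Convexity of the resolvent trace gives $(z_{k+1}-z_k)\operatorname{tr}R_+^2\le e$. Hence
$$\tau(z_{k+1}-z_k)\le\frac{U_2}{U_1-2\alpha_kU_2}$$
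whenever the denominator is positive. By (2.1), except with probability $4e^{-t}$, we have $|U_i-1|\le4t\|P_i\|_F$ and $|U_1-1|\le1/4$. The denominator is then at least $1/2$, and $|U_2-U_1|\,|U_1-1|\le32t^2\alpha_k$. Expanding the quotient gives
$$\tau(z_{k+1}-z_k)\le1+(U_2-U_1)+Ct^2\alpha_k.\tag{4.4}$$

*Summing the steps.* Since $n\log(n/p)\le2dL$, the last terms in (4.4) sum to at most
$$CL^3d/\tau=CL^3\pi\tau/N\le h\tau/2.$$
The middle terms, summed over active steps, form a martingale. Since $\|P_1\|_F^2\ge1/(n-k)$, the sum of $\|P_2-P_1\|_F^2$ over active steps is at most
$$\Sigma:=2\sum_{k<d}\min\{1,(n-k)\alpha_k^2\}\le C\min\{d,\ n^2L/\tau^2\}.$$
For symmetric traceless $F$ with $\|F\|\le1$ and $0\le a\le1/4$, we have $\mathbb E\exp(a\eta^\top F\eta)\le\exp(2a^2\|F\|_F^2)$. The maximal inequality for nonnegative supermartingales therefore bounds all partial sums by $3\sqrt{\Sigma t}+4t$, except with probability $e^{-t}$.

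This bound is at most $h\tau/2$. Indeed, $t$ is negligible by (4.2). If $p\ge n/2$, use $d\le\tau^2/N$. Otherwise use $n/\tau\le2\pi\tau/N$.

All of these events hold together with probability at least $1-6ne^{-t}\ge1-\xi$. On them, $z_k\le k/\tau+h$ and (4.3) imply that step $k$ is active. By induction, every step is active, and
$$z_d\le d/\tau+h,\qquad \mu_1\ge d/\tau+3h.$$

*The p-value.* Fix such a $W$. If $\mu_2=\mu_1$, then $\mathsf P(W)=0$. Otherwise let
$$\delta=\mu_1-z_d\ge2h,\qquad \varrho_i=(\mu_i-z_d)^{-1},\qquad T=\sum_{i\ge2}\frac{\eta_i^2}{\mu_i-\mu_1}.$$
Then $\mathbb Ee^{-\delta T/2}=\prod_{i\ge2}(1-\delta\varrho_i)^{1/2}$. We have $\sum_i\varrho_i=\tau$, $\sum_i\varrho_i^2\ge\tau^2/p$ and $\varrho_1=1/\delta$. Markov's inequality and $-\log(1-a)\ge a+a^2/2$ show that, with probability at least $1-e^{-t}$,
$$T\ge\tau+\frac{\delta\tau^2}{2p}-\frac{2t+3/2}{\delta}\ge\tau+\frac{c_0\tau^2}{n}-\frac{t+1}{h}.$$
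Multiplying by $\mu_1\ge d/\tau+3h$ gives
$$\mu_1T\ge d+c_0\tau-(t+1)\Big(\frac{\tau}{c_0N}+3\Big)\ge d+\frac{c_0\tau}2.$$
Since $d\le\tau^2/N$, this exceeds $d+2\sqrt{dt}+2t$. By (2.1), $\mathsf P(W)\le2e^{-t}<\xi$. ∎

**Theorem 4.6.** *Algorithm 3.1 is $\xi$-valid. Moreover, there is $C_1=C_1(\gamma)$ such that, if $H\succ0$ satisfies*
$$N\ge(1+\gamma)\nu+C_1L^3\tag{4.5}$$
*and $\Delta\le(1-\gamma)\upsilon$, then the algorithm stops with probability at least $1-\xi$.*

*Proof.* Let $M=H-gg^\top/\upsilon$. If $\Delta\ge\upsilon$, the nonzero vector $y=H^\dagger g$ satisfies $y^\top My=\Delta-\Delta^2/\upsilon\le0$. Lemma 4.2 gives validity.

If $\Delta\le(1-\gamma)\upsilon$, then $\gamma H\preceq M\preceq H$. Hence $M^{-1}-H^{-1}$ is positive semidefinite, of rank at most one, and of norm at most $\|H^{-1}\|/\gamma$. Writing $F_\circ$ for the traceless part of $F$, condition (4.5) reads
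$$\frac p{nd}(\operatorname{tr}H^{-1})^2\ge(1+\gamma)\|(H^{-1})_\circ\|_F^2+C_1L^3\|H^{-1}\|^2.$$
Replacing $H$ by $M$ does not decrease the left side. It increases the Frobenius norm by at most $\|H^{-1}\|/\gamma$, and the operator norm by a factor of at most $1/\gamma$. For large $C_1$, the matrix $M$ therefore satisfies the hypothesis of Lemma 4.5 with margin $\gamma/2$. ∎

## 5. Optimality of the Stopping Condition

We now show that, below the threshold, a sketch cannot reliably reveal whether the smallest eigenvalue has been moved to zero. We construct a flow that compensates for this movement, bound its divergence, and integrate along the path. We then return to least squares.

Keep $\Gamma,w,G,\beta$ from Section 4.1. Fix $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_n)$. For $\ell<\lambda_2$, let $W_\ell$ be the compression of $M_\ell=\operatorname{diag}(\ell,\Lambda)$.

### 5.1. A Flow That Preserves the Sketch

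Let $\zeta\ge0$ and $z=\ell+\zeta$. Define the diagonal matrices
$$D=(\Lambda-\ell)^{-1},\qquad \Phi=I-\zeta D,\qquad \Psi=(\Lambda-z)^2D=(\Lambda-z)-\zeta\Phi.$$
On $\{\mu_1>z\}$, the matrix $Q=G^\top(\Lambda-z)G$ satisfies $Q\succ\zeta ww^\top$. On this set, define
$$R=GQ^{-1}G^\top,\qquad y=GQ^{-1}w=R\beta,\qquad q=w^\top Q^{-1}w=\beta^\top R\beta,$$
$$\rho=1-\zeta q\in(0,1],\qquad \Theta=\operatorname{tr}(\Phi R),\qquad \mathcal E=y^\top\Psi y\ge0.$$
The matrix $R$ is $(W'-z)^{-1}$ on $\mathcal V'$ and zero on its complement. Directly from the definitions,
$$\zeta y^\top\Phi y=q-\mathcal E,\qquad \operatorname{tr}(\Psi R)=p-\zeta\Theta,\qquad \|\Phi y\|^2\le\|D\|\,\mathcal E.\tag{5.1}$$

Let $a=\Phi y/2$, and let $K$ be differentiation along the vector field
$$Kw=G^\top a,\qquad KG=-aw^\top.$$

**Lemma 5.1.** *The divergence $\mathcal S$ of this field satisfies*
$$2\mathcal S=\rho\Theta-q+\mathcal E-(d-2-\zeta\operatorname{tr}D)\,q.\tag{5.2}$$
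*For every smooth $\varphi$ with compact support in $\{W:\mu_1>z\}$,*
$$\frac{\mathrm d}{\mathrm d\ell}\,\mathbb E\varphi(W_\ell)=\mathbb E[\varphi(W_\ell)\,\mathcal S].\tag{5.3}$$

*Proof.* The divergence in $w$ is $\Theta/2$. The derivative of $y_j$ in the direction that adds $w^\top$ to row $j$ of $G$ is $q-(\Lambda_{jj}-z)(y_j^2+qR_{jj})$. Hence the divergence in $G$ is
$$-\tfrac12\big(q\operatorname{tr}\Phi-\mathcal E-q\operatorname{tr}(\Psi R)\big).$$
Substituting $\operatorname{tr}\Phi=n-1-\zeta\operatorname{tr}D$ and (5.1) gives (5.2).

Next, $K(\Gamma^\top\Gamma)=0$. Also $G^\top(\Lambda-\ell)a=w/2$, so
$$K(\Gamma^\top M_\ell\Gamma)=K\big(G^\top(\Lambda-\ell)G\big)=-ww^\top=-\partial_\ell(\Gamma^\top M_\ell\Gamma).\tag{5.4}$$
Thus $\partial_\ell\varphi(W_\ell)=-K\varphi(W_\ell)$. The Gaussian density is constant along the field, so integration by parts gives
$$\mathbb E[\mathcal SF]=-\mathbb E[KF]\tag{5.5}$$
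for Lipschitz functions $F$ of $V$ with compact support in $\{\mu_1>z\}$. To justify this, insert a compactly supported cutoff in $\Gamma^\top\Gamma\succ0$. It is annihilated by $K$ and can be removed by bounded convergence. Taking $F=\varphi(W_\ell)$ proves (5.3). ∎

### 5.2. Bounding the Divergence

We now choose $\zeta=(d-2)/\operatorname{tr}D>0$, which removes the last term of (5.2). Put
$$\psi=q/\rho,\qquad \omega=\frac1{\zeta\rho}=\psi+\frac1\zeta,\qquad X=\rho\Theta+q-\mathcal E.$$
Then
$$\mathcal S=X/2-q+\mathcal E,\qquad K(X-\omega)=(\mathcal E-\psi)X-\|\Phi y\|^2-\psi^2.\tag{5.6}$$
The second identity is verified in Appendix B.

Fix $h>0$. Let $\vartheta=w^\top(\Gamma^\top\Gamma)^{-1}w$, the squared length of the projection of the first coordinate vector onto $\operatorname{range}(V)$. Set
$$\Omega=\|D\|+1/\zeta+\vartheta/h.$$
The vector $(q,y)=\Gamma Q^{-1}w$ lies in $\operatorname{range}(V)$, and the quadratic form of $M_\ell-z$ at this vector is $\rho q$. On $\{\mu_1\ge z+h\}$ we therefore have $\rho q\ge h(q^2+\|y\|^2)\ge hq^2/\vartheta$. Consequently, on this set,
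$$\psi\le\vartheta/h,\qquad \omega+\|D\|\le\Omega,\qquad \|y\|^2\le q/h,\qquad \|R\|\le1/h.\tag{5.7}$$

The quantity $X$ contains a trace that could be large. The next lemma shows that it is nevertheless bounded above, because it is nearly the divergence of a field along which it cannot decrease quickly. Obtaining moments from an identity such as (5.5) is in the spirit of Chatterjee [4].

**Lemma 5.2.** *For real $k\ge2$, we have $\|X_+\mathbf 1_{\{\mu_1\ge z+2h\}}\|_k\le6k\|\Omega\|_k$.*

*Proof.* Let $J$ be the function of $\mu_1$ that is $0$ below $z+h$, is $1$ above $z+2h$, and is linear between. By (5.4) and $ww^\top\preceq\vartheta\,\Gamma^\top\Gamma$, we have $|KJ|\le\vartheta/h\le\Omega$.

Let $Y=(X-\omega-\|D\|)_+$. Where $JY>0$, we have $\|D\|\le X\le Y+\Omega$. There, (5.1), (5.6) and (5.7) give
$$\mathcal S\ge Y/2-\Omega,\qquad -KY\le\psi X+\psi^2\le\Omega Y+2\Omega^2.$$
Apply (5.5) with $F=J^kY^{k-1}$ to obtain
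$$\tfrac12\mathbb E(JY)^k\le2k\,\mathbb E[\Omega(JY)^{k-1}]+2k\,\mathbb E[\Omega^2(JY)^{k-2}].$$
Hölder's inequality yields $\|JY\|_k^2\le4k\|\Omega\|_k\|JY\|_k+4k\|\Omega\|_k^2$, so $\|JY\|_k\le5k\|\Omega\|_k$. Finally, $X_+\le Y+\Omega$ where $J=1$. ∎

It remains to control $\mathcal E$. It can be large only when $\Theta$ is very negative, and then the two terms cancel in (5.2).

**Lemma 5.3.** *Suppose that a number $N\ge2$ and the parameters above satisfy*
$$\|D\|\le C,\quad \zeta\ge c,\quad h\ge c\pi,\quad \zeta^2\le4\pi d/N,\quad N\le\min(p,d).\tag{5.8}$$
*Let $0\le\varphi\le1$ vanish outside $\{\mu_1\ge z+2h\}$. Then, for $2\le k\le N$,*
$$\mathbb E[\varphi\mathcal S]\le Ck\,(\mathbb E\varphi)^{1-1/k}+Cn^2e^{-cN}.$$

*Proof.* We work on $\{\mu_1\ge z+2h\}$. Write $\beta=\eta/\chi$ as in Lemma 4.1. Then
$$\mathcal E=Z\operatorname{tr}(R\Psi R)/\chi^2,$$
where, given $\mathcal V'$, the variable $Z$ is a convex combination of squared standard Gaussians. Set $Z=0$ when the trace vanishes or $\mu_1'<z+2h$. Jensen's inequality gives $\mathbb Ee^{Z/4}\le\sqrt2$.

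There are two bounds on the trace. First, $R^2\preceq R/h$ and (5.1) give $\operatorname{tr}(R\Psi R)\le(p-\zeta\Theta)/h$. Second,
$$\operatorname{tr}(R\Psi R)=\operatorname{tr}R-\zeta\operatorname{tr}R^2+\zeta^2\operatorname{tr}(DR^2)\le\operatorname{tr}R+\zeta(\operatorname{tr}R-\Theta)/h.$$

Outside an event of probability $Ce^{-cN}$, we have
$$d/2\le\chi^2\le2d,\qquad \|\eta\|^2\le2p,\qquad Z\le c_1N,\qquad \zeta\operatorname{tr}R\le4d,\tag{5.9}$$
where $c_1$ is chosen below. The first three claims follow from (2.1) and the bound on $Z$. For the fourth, condition on a subspace $\mathcal V'$ with $0\preceq R\preceq I/h$ and $\zeta\operatorname{tr}R>4d$. By (2.1) and (5.8), $\eta^\top R\eta\ge\frac12\operatorname{tr}R$ except with probability $e^{-h\operatorname{tr}R/16}\le e^{-cN}$. Together with $\chi^2\le2d$, this would give $\zeta q>1$, which is impossible when $\mu_1>z$.

Under (5.9), $\vartheta\le\min(1,\|\beta\|^2)\le8\pi$, so $\omega\le C$. Since $\min(p,4d)\le8\pi d$, the two trace bounds give $\operatorname{tr}(R\Psi R)\le Cd+\zeta\Theta_-/h$. Moreover,
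$$\frac{\zeta}{hd}=\frac{\zeta^2\omega}{hd}\,\rho\le\frac{C\rho}{N}.$$
For small enough $c_1$, it follows that $\mathcal E\le CZ+\rho\Theta_-$. If $\Theta<0$, then (5.2) gives $2\mathcal S\le CZ$. If $\Theta\ge0$, then (5.6) gives $\mathcal S\le X/2+CZ$.

When (5.9) fails, (5.1) and (5.7) still give $\mathcal E\le1/\zeta+\zeta\|D\|/h\le Cn^2$. Hence
$$\mathbb E[\varphi\mathcal S]\le\mathbb E[\varphi(X_++CZ)]+Cn^2e^{-cN}.$$
The variable $\vartheta$ has the $\mathrm{Beta}(p/2,d/2)$ law, so $\|\vartheta\|_k\le(p+2k)/n\le3\pi$ and $\|\Omega\|_k\le C$. Also $\|Z\|_k\le Ck$. Lemma 5.2 and Hölder's inequality finish the proof. ∎

### 5.3. Moving an Eigenvalue to Zero

**Lemma 5.4.** *There is $C_2=C_2(\gamma)$ with the following property. Suppose that $0<\lambda_1\le\dots\le\lambda_n$ satisfy*
$$N\le(1-\gamma)\nu-C_2L,\tag{5.10}$$
*and let $\ell_1=(1-\gamma)\lambda_1$. For every measurable $0\le\varphi\le1$ with $\mathbb E\varphi(W_0)\le\xi$, we have $\mathbb E\varphi(W_{\ell_1})\le C\xi^c$.*

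*Proof.* Scale so that $\lambda_1=1$, and take $C_2$ sufficiently large. The functions $s$ and $\mathsf z$ refer to $\operatorname{diag}(1,\Lambda)$.

*Choice of parameters.* A test can ignore columns, so we may increase $p$ to the largest value for which $N\le(1-\gamma)\nu$. At $p=n-1$ we would have $N\ge\nu$, so $d\ge2$. Increasing $p$ by one multiplies $N$ by at most $4$. Thus $N\ge\nu/8\ge C_2L/8$.

The inequality $N<\nu$ means $d>\tau^2/\sum_j\lambda_j^{-2}\ge\tau$. Hence $N\le\pi\tau\le\min(p,d)$.

Let $h=\gamma^2\pi/80$ and $z_*=d/\tau+h$. For $0\le\ell\le\ell_1$, we have $\|D\|\le1/\gamma$ and $\tau/2\le\operatorname{tr}D\le\tau/\gamma$. Therefore $\gamma/2\le\zeta\le2d/\tau$, and (5.8) holds. Since $\operatorname{tr}D\ge s(\ell)-1/\gamma$, and $\mathsf z$ decreases on $[0,1)$ by Lemma 4.4,
$$\ell+\zeta\le\mathsf z(\ell)+\frac{2d}{\gamma\tau^2}\le\frac d\tau+\frac{2\pi}{\gamma N}\le z_*.\tag{5.11}$$

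*The edge.* At $\theta=-\gamma/8$, inequality (4.1) gives $\mathsf z(\theta)\ge d/\tau+5h$. Replacing the eigenvalue $1$ by $\ell_1$ increases $s(\theta)\ge\tau/2$ by at most one. It therefore lowers $\mathsf z(\theta)$ by at most $4\pi/N$. Lemma 4.3 with $t=L$, together with (4.2), gives
$$\mathbb P\big(\mu_1(W_{\ell_1})\le z_*+3h\big)\le\xi.\tag{5.12}$$

*Integration.* First let $0\le\varphi\le1$ be smooth, with compact support in $\{\mu_1>z_*+2h\}$. Put $f(\ell)=\mathbb E\varphi(W_\ell)+\xi$ and $k(\ell)=3-\log f(\ell)$, so that $2\le k\le N$. By (5.11), Lemmas 5.1 and 5.3 apply at every $\ell\in[0,\ell_1]$. Since $Cn^2e^{-cN}\le\xi$ and $f^{-1/k}\le e$, they give $f'\le Ckf$.

Thus $k'\ge-Ck$, so $k(\ell_1)\ge e^{-C}k(0)$, and
$$\mathbb E\varphi(W_{\ell_1})\le e^3\big(\mathbb E\varphi(W_0)+\xi\big)^c.$$
Approximation in $L^1$ for the sum of the two laws extends this to measurable $\varphi$ vanishing outside $\{\mu_1>z_*+2h\}$. By (5.12), the complement contributes at most $\xi$. ∎

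### 5.4. The Lower Bound for Stopping

**Theorem 5.5.** *Let $m>n$ and $\Delta_0>0$, and let $\lambda_1,\dots,\lambda_n$ satisfy (5.10). For every $\xi$-valid rule with $p$ products, there is an input $(A,b,x)$ with $A\in\mathbb R^{m\times n}$,*
$$|\lambda_j(A^\top A)-\lambda_j|\le\gamma\lambda_j\quad(1\le j\le n),\qquad \Delta\le\Delta_0,$$
*on which the rule stops with probability at most $C\xi^c$. This remains true if the rule is also given the exact gradient.*

*Proof.* Let $O$ be a Haar orthogonal $n\times n$ matrix, and let $U$ be an independent uniformly random orthonormal $(m-1)\times n$ frame. For $\varepsilon>0$, take
$$A=\begin{pmatrix}\varepsilon e_1^\top\\ UM_\ell^{1/2}O^\top\end{pmatrix},\qquad b=\sqrt\upsilon\,e_1,\qquad x=0.$$
The residual, the gradient and the first row of $A$ do not depend on $\ell$, $U$ or $O$.

We may assume that the rule makes exactly $p$ orthonormal queries. Condition on $U$, on the rule's random choices, and on $O^\top s_1,\dots,O^\top s_{i-1}$. Then $s_i$ is determined, and $O^\top s_i$ is uniform among unit vectors orthogonal to its predecessors. Hence $V=O^\top[s_1,\dots,s_p]$ is a uniform frame, independent of $U$ and of the rule's random choices.

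The decision depends only on those choices and on $UM_\ell^{1/2}V$. Given $V$, the law of this matrix depends only on its Gram matrix $W_\ell$. The stopping probability is therefore $\mathbb E\varphi(W_\ell)$ for a function $0\le\varphi\le1$ that does not depend on $\ell$.

At $\ell=0$, the vector $AOe_1$ is almost surely a nonzero multiple of $b$. The system is consistent, so $\Delta=\upsilon$, and validity gives $\mathbb E\varphi(W_0)\le\xi$. By Lemma 5.4, some realization with $\ell=\ell_1$ has stopping probability at most $C\xi^c$.

For that realization, $A^\top A=OM_{\ell_1}O^\top+\varepsilon^2e_1e_1^\top$ and $\Delta\le\upsilon\varepsilon^2/\ell_1$. It suffices to take $\varepsilon^2\le\min(\gamma\lambda_1,\ \Delta_0\ell_1/\upsilon)$. ∎

Since $N/\nu$ is the ratio of $p/(n-p)$ to $p_*/(n-p_*)$, the two theorems locate the same threshold.

**Corollary 5.6.** *Consider a sequence of spectra and risks with $\xi\to0$ and $\nu/L^3\to\infty$, and fix $\gamma\in(0,1/2)$. If*
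$$\frac p{n-p}\ge(1+2\gamma)\frac{p_*}{n-p_*},$$
*then Algorithm 3.1 stops with probability tending to one whenever $\Delta\le(1-\gamma)\upsilon$. If*
$$\frac p{n-p}\le(1-2\gamma)\frac{p_*}{n-p_*},$$
*then every $\xi$-valid rule stops with probability tending to zero on the inputs supplied by Theorem 5.5.*

**Remark 5.7.** When a few small singular values dominate, $\nu$ is small and (5.10) is vacuous. Lemma 5.1 still applies with $\zeta=0$. For $p\le n-2$ it gives $2\mathcal S\le\operatorname{tr}R\le\operatorname{tr}D$. If $\lambda_1<\lambda_2$, integration over $[0,\lambda_1]$ bounds the stopping probability in the construction above, with $\ell=\lambda_1$, by
$$\xi\prod_{j\ge2}(1-\lambda_1/\lambda_j)^{-1/2}.$$
For $\sigma_j=j$ this is at most $\sqrt2\,\xi$, even with $n-2$ products.

## 6. Examples

The following thresholds are computed from the formula for $p_*$, with $n\to\infty$. We report no numerical experiments.

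| Problem | Threshold |
|---|---|
| Orthonormal columns | $p_*=0$, and $O(L^3)$ products suffice |
| Gaussian $A$, with $n/m$ fixed in $(0,1)$ | $p_*\sim n^2/m$ |
| Worst spectrum with fixed condition number $\kappa>1$ | $p_*\sim n\big(\frac{\kappa^2-1}{\kappa^2+1}\big)^2$ |
| $\sigma_j=j^{-\alpha}$, with $\alpha>0$ | $p_*\sim n\big(\frac{2\alpha}{2\alpha+1}\big)^2$ |
| $H=I+F$, with $F\succeq0$ of rank $o(n)$ and eigenvalues $f_j$ | $p_*\sim\sum_j\big(\frac{f_j}{1+f_j}\big)^2$ |

The second row uses the inverse moments of the Marchenko–Pastur law, and the third uses the Kantorovich inequality. The last row has the form of the Hessian in incremental 4D-Var [6], after the background covariance is scaled to the identity and when observations are fewer than unknowns. There, about $\sum_jf_j^2/(1+f_j)^2+O(L^3)$ forward products certify the error, however large the $f_j$ are.

The same arguments determine the forward cost of certifying a spectral norm.

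**Corollary 6.1.** *Let $m\ge n$, $\theta>0$ and $M=\theta I-A^\top A$. Declare that $\|A\|^2<\theta$ when $\mathsf P(V^\top MV)<\xi$. A false declaration has probability at most $\xi$ for every $A$. If $M\succ0$ satisfies (4.5), the declaration is made with probability at least $1-\xi$.*

*If $M\succ0$ satisfies (5.10), move the largest squared singular value of $A$ a fraction $\gamma$ of the way to $\theta$. Every test with $p$ forward products and the same control of false declarations succeeds with probability at most $C\xi^c$ on some matrix with the resulting singular values.*

*Proof.* The compression is $\theta I-(AV)^\top(AV)$, so Lemmas 4.2 and 4.5 give the first part. For the second, apply the reduction in the proof of Theorem 5.5 to $U(\theta I-M_\ell)^{1/2}O^\top$, whose squared norm is $\theta$ at $\ell=0$. Then use Lemma 5.4. ∎

## 7. Conclusions

We have located the number of forward products at which a least squares error becomes certifiable without spectral information. Above $p_*$, one sketch and a small eigenvalue problem resolve the error to within any fixed factor. Below $p_*$, no valid rule can reliably recognize even an arbitrarily accurate iterate.

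Three limitations remain. The threshold is proved sharp only when $\nu$ dominates $L^3$, and the constants are not optimized. The lower bound allows a small relative perturbation of the spectrum. Finally, the only product with $A^\top$ that it permits is the gradient. It would be useful to know how far a small additional budget of transposed products moves the threshold.

## Appendix A. Details for the Smallest Eigenvalue

We use the following form of Gordon's comparison theorem [11]. Let $\Gamma$ be a standard Gaussian matrix, and let $\eta,\eta'$ be independent standard Gaussian vectors. For a compact set $\mathcal I$ of pairs $(a,v)$ with $\|a\|=1$,
$$\mathbb E\min_{\mathcal I}\|\Gamma a-v\|\ge\mathbb E\min_{\mathcal I}\big(\|\eta-v\|+a^\top\eta'\big).\tag{A.1}$$
Truncation extends this to closed sets.

*Proof of Lemma 4.3.* We may assume that $d>\epsilon_t$. Put $u=\sqrt{2t}$, $z=\theta+(d-\epsilon_t)/s(\theta)$ and $\mathcal C=\{v:v^\top(M-z)v\le0\}$. If $\mu_1\le z$, then $\operatorname{range}(V)$ contains a nonzero vector of this cone, so we may assume that $\mathcal C\ne\{0\}$.

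Let $\mathcal W$ be the maximum of $\eta^\top v$ over unit vectors in $\mathcal C$. Cauchy–Schwarz gives $\mathbb E\mathcal W^2\le(z-\theta)s(\theta)=d-\epsilon_t$. Since $\min(p,d)\le2\pi d$, we also have $\epsilon_t\ge1+u^2+2u\sqrt{\min(p,d)}$.

If $d\le p$, realize $\operatorname{range}(V)$ as the kernel of a $d\times n$ Gaussian matrix $\Gamma$. By (A.1),
$$\mathbb E\min_{a\in\mathcal C,\ \|a\|=1}\|\Gamma a\|\ge\sqrt{d-1}-\sqrt{d-\epsilon_t}\ge u.$$

If $p<d$, realize it as the range of an $n\times p$ Gaussian matrix $\Gamma$. We have $\operatorname{dist}(\eta,\mathcal C)^2=\|\eta\|^2-\mathcal W^2$. The distance is $1$-Lipschitz, so its variance is at most one. By (A.1),
$$\mathbb E\min_{\|a\|=1}\operatorname{dist}(\Gamma a,\mathcal C)\ge\sqrt{p+\epsilon_t-1}-\sqrt p\ge u.$$

In either case, the minimum is a $1$-Lipschitz function of $\Gamma$ that vanishes when $\mu_1\le z$. Gaussian concentration bounds the probability of this event by $e^{-u^2/2}=e^{-t}$. ∎

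## Appendix B. Details for the Flow

We verify the second identity in (5.6). Write $u=q-\mathcal E=2\zeta a^\top y$, so that $X=\rho\Theta+u$. Since $Q=\Gamma^\top(M_\ell-z)\Gamma+\zeta ww^\top$, equation (5.4) gives
$$KQ=-ww^\top+\zeta(G^\top aw^\top+wa^\top G).$$
Using $K(Q^{-1})=-Q^{-1}(KQ)Q^{-1}$, we obtain
$$\begin{aligned}
Kq&=2\rho\,a^\top y+q^2,\\
K\rho&=-\rho u-\zeta q^2,\\
Ky&=\rho Ra+q(y-a)-\tfrac12uy,\\
Ku&=4\zeta a^\top Ky=4\zeta\rho\,a^\top Ra+2qu-4\zeta q\|a\|^2-u^2,\\
K\Theta&=-4\|a\|^2+u/\zeta-4\zeta\,a^\top Ra.
\end{aligned}$$
The terms containing $a^\top Ra$ cancel in $KX=\Theta K\rho+\rho K\Theta+Ku$, leaving
$$KX=-uX-\zeta q^2\Theta-4\|a\|^2+(\rho/\zeta+2q)u.$$
Substitute $\Theta=(X-u)/\rho$ and use $\rho+\zeta q=1$. This gives
$$KX=(\mathcal E-\psi)X-\|\Phi y\|^2+\omega u.$$
Finally, $K\omega=-K\rho/(\zeta\rho^2)=\omega u+\psi^2$. Subtraction proves the identity.

## References

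[1] J. Baik, G. Ben Arous and S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, *Ann. Probab.* 33 (2005).

[2] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).

[3] S. T. Belinschi, H. Bercovici, M. Capitaine and M. Février, Outliers in the spectrum of large deformed unitarily invariant models, *Ann. Probab.* 45 (2017).

[4] S. Chatterjee, Stein's method for concentration inequalities, *Probab. Theory Related Fields* 138 (2007).

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955 (2026).

[6] P. Courtier, J.-N. Thépaut and A. Hollingsworth, A strategy for operational implementation of 4D-Var, using an incremental approach, *Q. J. R. Meteorol. Soc.* 120 (1994).

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

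[8] E. Dobriban, Sharp detection in PCA under correlations: all eigenvalues matter, *Ann. Statist.* 45 (2017).

[9] J. L. M. van Dorsselaer, M. E. Hochstenbach and H. A. van der Vorst, Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method, *SIAM J. Matrix Anal. Appl.* 22 (2001).

[10] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.

[11] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).

[12] D. Halikias, M. E. Hochstenbach and A. Townsend, Transpose-free linear algebra, arXiv:2606.01335 (2026).

[13] W. Kong and G. Valiant, Estimating learnability in the sublinear data regime, *NeurIPS* (2018).

[14] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* 28 (2000).

[15] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk and R. J. Tibshirani, Asymptotics of the sketched pseudoinverse, *SIAM J. Math. Data Sci.* 6 (2024).

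[16] K. Liu and B. Qu, Information limits of low-rank approximation certification, arXiv:2610.03321 (2026).

[17] A. Onatski, M. J. Moreira and M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, *Ann. Statist.* 41 (2013).

[18] N. Pritchard and V. Patel, Towards practical large-scale randomized iterative least squares solvers through uncertainty quantification, *SIAM/ASA J. Uncertain. Quantif.* 11 (2023).

[19] N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, *Ann. Probab.* 41 (2013).
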